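# Exact Hamming Distances from Short Categorical Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** FSketch compresses σ-sparse categorical vectors to categorical vectors of dimension O(σ), from whose Hamming distance the original distance is estimated within O(√σ). We ask what dimension makes the distance between the sketches *exact* with probability 1−δ. We prove that it is Θ(σ²/δ), even for non-linear maps over arbitrary alphabets. However, if one known constant may be added to all non-zero distances, the dimension falls to about the square root of this. It is Θ(σ/√δ) when δ is constant and whenever δ ≤ σ^(−Ω(1)), and within a factor O(√log σ) of this for every δ. In particular, O(σ) coordinates give zero error with probability 0.99. For all pairs of a given set of N vectors, the same relaxation lowers the optimal dimension from Θ(σN) to Θ(σ√N).

## 1 Introduction

A record with $n$ categorical attributes is a vector $x\in\{0,1,\dots,c\}^n$, where $0$ marks a missing value. Its *weight* $|x|$ is its number of non-zero entries, and it is *σ-sparse* if $|x|\le\sigma$. We write $HD$ for Hamming distance. Throughout, $\sigma\ge2$ and logarithms are in base 2.

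Bera, Pratap and Verma [1] argued that a compressed record should itself be categorical, so that existing software can run on it. Their FSketch hashes the attributes into $d$ bins and stores a random linear combination of each bin modulo a prime $p$. With $d=4\sigma$, it estimates $HD(x,y)$ from the distance between the sketches with error $O(\sqrt\sigma)$. Enlarging the alphabet improves this guarantee by only a constant factor.

We study when the error can be removed altogether. Nearest neighbours, minimum spanning trees and optimal $k$-medoids are all unchanged if a constant is added to the distance between every two distinct points. This suggests the following definition.

**Definition 1.** Let $0<\delta\le1/2$. A random map $\phi$ from σ-sparse vectors to $\Sigma^d$, for any alphabet $\Sigma$, is *δ-exact* with *scale* $\lambda>0$ and *offset* $\kappa$ if, for all $x\ne y$,
$$HD(\phi(x),\phi(y))=\lambda\, HD(x,y)+\kappa \tag{1}$$
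holds with probability at least $1-\delta$. Here $\lambda$ and $\kappa$ are fixed real numbers.

**Problem statement:** Find the least dimension of a δ-exact sketch, with and without an offset.

### 1.1 Challenges in the existing approaches

FSketch is exact only if the attributes on which $x$ and $y$ differ fall into distinct bins. By the birthday paradox, this takes about $\sigma^2/\delta$ bins.

Resolving collisions does not obviously help. A collision between an attribute of $x$ and one of $y$ is invisible when either vector is sketched. Collisions inside one vector can be resolved by cuckoo hashing, but then $x$ and $y$ may store a shared attribute in different places. Known remedies change the comparison rule [2] or apply different maps to the two vectors [3]. Definition 1 allows neither.

### 1.2 Overview of results

**Without an offset:** The birthday bound applies to every map, so FSketch is optimal.

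**Theorem 2.** Let $\delta\le1/400$ and $n\ge2\sigma^2/\delta$. Every δ-exact sketch with offset 0 has $d\ge\sigma^2/(410\delta)$. FSketch with $d\ge4\sigma^2/\delta$ and a prime $p>\max\{c,4\sigma/\delta\}$ is δ-exact with offset 0.

**With an offset:** Our main result is a sketch, `OffsetSketch`, whose dimension is about the square root of that bound.

**Theorem 3.** Let $\Lambda=1+\log\sigma/\log(1/\delta)$.

(a) For all $n$ and $c$ there is a δ-exact sketch with scale 1, alphabet size $O(d/\delta)$ and dimension
$$d=O\Big(\frac{\sigma}{\sqrt\delta}\cdot\min\Big\{\frac1{\sqrt\delta},\ \sqrt{\log\sigma},\ \Lambda\Big\}\Big).$$

(b) If $n\ge2\sigma^2/\delta$, every δ-exact sketch, with any scale and offset, has $d\ge(\sigma-1)/(7\sqrt\delta)$.

The two bounds match for constant δ, and for all $\delta\le\sigma^{-\varepsilon}$ when $\varepsilon>0$ is fixed. In the remaining range we leave a gap of at most $O(\sqrt{\log\sigma})$.

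**A known dataset:** If the map may depend on the data, it can be exact on all pairs at once.

**Theorem 4.** For any $N$ σ-sparse vectors, a map with $d=O(\sigma\sqrt N)$ that satisfies (1) on all pairs, with $\lambda=1$, can be computed deterministically in polynomial time. If $N\ge5$ and $n\ge\sigma N$, some dataset requires $d=\Omega(\sigma\sqrt N)$ for every scale and offset, and $d=\Omega(\sigma N)$ for offset 0.

The last bound is attained by deleting unused attributes. All our lower bounds hold already for binary inputs.

### 1.3 Organisation of the paper

Section 2 reviews earlier work. Section 3 builds and analyses `OffsetSketch`, Section 4 proves the lower bounds, and Section 5 concludes. Two hashing estimates are proved in the Appendix.

## 2 Related work

**Sketches in Hamming space:** Binary predecessors of FSketch include odd sketches [4], BinSketch [5], and the scheme of Kulkarni and Pratap [6], whose dimension is quadratic in σ. Berger et al. [7] embed all binary vectors of weight σ into σ categorical coordinates with distortion $O(\log n\log\sigma)$. We know of no earlier δ-exact sketch with $o(\sigma^2)$ coordinates.

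For $\ell_p$ norms of real sparse vectors, Silwal, Woodruff and Zhang [8] showed that the birthday bound is optimal for linear maps and for a class of smooth maps. Theorem 2 is a Hamming-space counterpart with no assumption on the map.

**Other decoders:** If sketches may be decoded arbitrarily, coding methods recover the exact distance from a nearly linear number of symbols [9]. Even then, $\Omega(\sigma\log\sigma)$ bits are needed, by the one-way bound for sparse disjointness [10]. For constant δ, our sketch meets this bound while using plain Hamming distance as its decoder.

**Counting intersections position by position:** The two closest constructions store sets redundantly. BatMap, by Amossen and Pagh [2], stores each element in two of three cells and consults extra flag bits to avoid double counting. In the two-dimensional cuckoo hashing of Pinkas et al. [3], one party uses a row and the other a column of a 2×2 array. We borrow this idea in Lemma 8. Lemma 7 uses the graph colouring behind exclusive feature bundling in LightGBM [11]. Lemma 10 is a standard Hall-type analysis of multiple-choice cuckoo hashing [12].

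**Offsets:** Adding a constant to dissimilarities is a classical way of making them Euclidean [13], and its harmlessness for clustering is studied in [14]. Ahle et al. [15] obtain symmetric locality-sensitive hashing for inner products by exempting identical pairs, as Definition 1 does.

## 3 Sketching with an offset

| Notation | Meaning |
|---|---|
| $s=2\sigma$ | bound on the number of tokens of a vector |
| $\mathrm{ag}(u,v)$ | number of coordinates where $u$ and $v$ agree |
| $\mathcal L$, $C$ | the label set, a vector space over $\mathbb F_2$, and its size |
| $\bot_\ell$ | a blank symbol reserved for label $\ell$ |

Each vector receives a *label* $\ell\in\mathcal L$, and we aim to satisfy (1) for vectors with different labels. Blanks of different labels never agree. We need $C$ to be about $1/\delta$, so the goal is to spend only about $\sqrt C$ coordinates per attribute.

Define the set of *tokens* of $x$ as $S(x)=\{(i,0),(i,x_i): x_i\ne0\}$. Checking one attribute at a time gives the following identity.

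**Observation 5.** $HD(x,y)=|x|+|y|-|S(x)\cap S(y)|$.

We encode the weights and the intersection separately.

### 3.1 Encoding the weight

**Lemma 6.** Let $w$ be the least power of two with $w^2\ge2C$. There are words $G(k,\ell)$ of length $\sigma(3w/2+1)$, for $0\le k\le\sigma$ and $\ell\in\mathcal L$, such that for $\ell\ne\ell'$,
$$HD(G(k,\ell),G(k',\ell'))=\sigma w+k+k'.$$

*Proof.* We first encode one bit $b$. Split $\mathbb F_w$ into halves $A_0,A_1$. For each $b$, fix an injection $\ell\mapsto(\alpha,\beta)$ from $\mathcal L$ to $A_b\times\mathbb F_w$. The word for $(b,\ell)$ has three parts:

1. The values $\alpha\theta+\beta$ for $\theta\in\mathbb F_w$.
2. One symbol, which is $\alpha$ if $b=0$ and $\bot_\ell$ if $b=1$.
3. Zeros indexed by $A_1$, except that position $\alpha$ holds $\bot_\ell$ if $b=1$.

Different labels give different pairs $(\alpha,\beta)\neq(\alpha',\beta')$, whatever the bits are. So the numbers of agreements are as follows, where brackets denote indicators.

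| $(b,b')$ | Part 1 | Part 2 | Part 3 |
|---|---|---|---|
| $(0,0)$ | $[\alpha\ne\alpha']$ | $[\alpha=\alpha']$ | $w/2$ |
| $(0,1)$ | $1$ | $0$ | $w/2-1$ |
| $(1,1)$ | $[\alpha\ne\alpha']$ | $0$ | $w/2-1-[\alpha\ne\alpha']$ |

Each row sums to $w/2+1-b-b'$, so the distance is $w+b+b'$. Let $G(k,\ell)$ concatenate the words for the σ bits $[1\le k],\dots,[\sigma\le k]$. ∎

### 3.2 Encoding the intersection

For sets $S,T$ of at most $s$ tokens, we want words $I(S,\ell)$ satisfying
$$\mathrm{ag}(I(S,\ell),I(T,\ell'))=|S\cap T|\qquad\text{for }\ell\ne\ell'. \tag{2}$$
We give three encoders. In each, every coordinate that is not explicitly written holds $\bot_\ell$.

**Bundling encoder.** This one is for a known dataset.

**Lemma 7.** For $N$ given sets, (2) can be achieved with length at most $s\sqrt N+1$.

*Proof.* Join two tokens if some set contains both, and colour this graph greedily, using χ colours. There is an edge between any two colour classes, so $\binom\chi2\le N\binom s2$ and $\chi\le s\sqrt N+1$. Use one coordinate per colour, and write each token of $S$ in the coordinate of its colour. ∎

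**Pairing encoder.** This one is for large δ. Take four tables of $M=90s$ cells each, arranged in a 2×2 array. Every token receives an independent uniform cell in each table. Call $S$ *good* if each of its tokens can own three of its four cells, with no cell owned twice. Three cells of a 2×2 array include both a full row and a full column.

The word has one copy of the four tables for each non-zero $g\in\mathcal L$. Fix an order on $\mathcal L$. If $S$ is good, then in copy $g$ each token $\tau\in S$ writes the symbol $(\tau,\{\ell,\ell+g\})$. It writes in an owned row if $\ell<\ell+g$, and in an owned column otherwise.

**Lemma 8.** This encoder has length $4M(C-1)$ and satisfies (2) when $S$ and $T$ are good. A fixed set is good with probability at least $1-2/M$.

*Proof.* The pairs $\{\ell,\ell+g\}$ and $\{\ell',\ell'+g\}$ coincide only for $g=\ell+\ell'$. In that copy, one set uses rows and the other uses columns. Each common token therefore produces exactly one agreement. The probability bound is proved in the Appendix. ∎

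**Line encoder.** This one is for small δ. Each token writes down a line over a finite field. Collisions inside a set are resolved by translating these lines. Two lines of different slopes meet exactly once however they are translated, so the two sets need not resolve their collisions consistently.

The parameters are powers of two $2\le D\le r\le q$ and an integer $B\ge30s/r$. View $\mathbb F_q$ as the bit strings of length $\log q$, with addition given by XOR. Let $\mathrm{pre}(v)$ be $v$ with all but its first $\log r$ bits set to zero, and call its $r$ possible values *slots*. The first $\log D$ bits divide the slots into $D$ equal *groups*.

Every token τ independently receives a uniform bucket $\rho(\tau)\in\{1,\dots,B\}$ and one uniform *candidate* slot in each group. A *placement* of $S$ assigns slots $t_S(\tau)$ so that tokens in the same bucket get distinct slots. It is *proper* if every token gets one of its candidates. By a rule that ignores the label, we choose a proper placement if there is one, and otherwise any placement. If there is no placement, the word is left blank.

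The labels are the pairs $(\alpha,\beta)\in\mathbb F_q^2$ in which the first $\log D$ bits of β are zero, so $C=q^2/D$. For each $\tau\in S$ and $\theta\in\mathbb F_q$, compute
$$v_1=\alpha\theta+\beta+t_S(\tau),\qquad v_2=\beta\theta+t_S(\tau),$$
and write

- $(\tau,v_1)$ in coordinate $(1,\theta,\rho(\tau),\mathrm{pre}(v_1))$;
- $(\tau,\alpha,v_2)$ in coordinate $(2,\theta,\rho(\tau),\mathrm{pre}(v_2))$.

The length is $2qBr$. No coordinate is written twice, because $\mathrm{pre}(v+t)=\mathrm{pre}(v)+t$ for every slot $t$.

**Lemma 9.** Suppose $S$ and $T$ have placements and distinct labels $(\alpha,\beta)$ and $(\alpha',\beta')$. Then (2) holds unless
$$\alpha=\alpha'\quad\text{and}\quad\beta+\beta'=t_S(\tau)+t_T(\tau)\ \text{ for some }\tau\in S\cap T. \tag{3}$$
If both placements are proper, (3) is impossible.

*Proof.* Only common tokens can produce agreements. Fix one, with slots $t$ and $t'$. Its number of agreements is
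$$\#\{\theta:\alpha\theta+\beta+t=\alpha'\theta+\beta'+t'\}+[\alpha=\alpha']\cdot\#\{\theta:\beta\theta+t=\beta'\theta+t'\}.$$
If $\alpha\ne\alpha'$, this is $1+0$. If $\alpha=\alpha'$, then $\beta\ne\beta'$, and it is $0+1$ unless (3) holds.

Now suppose (3) holds for this token. The first $\log D$ bits of $t+t'$ vanish, so $t$ and $t'$ lie in the same group. If both are candidates, then $t=t'$. This forces $\beta=\beta'$, contradicting the distinctness of the labels. ∎

**Lemma 10.** For a fixed set, let $\varepsilon_0$ be the probability that it has no placement, and $\varepsilon_1$ the probability that it has no proper placement. Then
$$\varepsilon_0\le B2^{-r},\qquad \varepsilon_1\le B(r^{2-D}+2^{-r}).$$
Moreover, $\varepsilon_0=0$ if $r\ge s$.

The proof is in the Appendix.

### 3.3 `OffsetSketch` construction and analysis

> **Algorithm 1: `OffsetSketch`**
>
> *Once:* Choose an encoder $I$ and its random cells or slots. Independently, choose a uniform $\eta(\tau)\in\mathcal L$ for every token.
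>
> *For each vector $x$:*
> 1. Compute the label $\ell(x)=\sum_{\tau\in S(x)}\eta(\tau)$.
> 2. Return the concatenation $\phi(x)$ of $G(|x|,\ell(x))$ and $I(S(x),\ell(x))$.

Let $d_I$ be the length of the encoder. Suppose the labels of $x$ and $y$ differ and (2) holds. Then Observation 5 and Lemma 6 give
$$HD(\phi(x),\phi(y))=HD(x,y)+\kappa,\qquad\kappa=\sigma w+d_I. \tag{4}$$
The dimension is $d=O(\sigma\sqrt C)+d_I$.

*Proof of the upper bound in Theorem 4.* Take $N\le C<2N$, and assign distinct labels in place of random ones. Use the bundling encoder and apply (4). ∎

*Proof of Theorem 3(a).* Fix $x\ne y$. Since $S(x)\ne S(y)$, the sum $\ell(x)+\ell(y)$ is uniform in $\mathcal L$. It is also independent of the encoder's randomness.

*Pairing encoder, for $1/\delta\le s$.* Let $C$ be the least power of two that is at least $8/\delta$. By Lemma 8, (4) fails with probability at most $1/C+4/M\le\delta/4$. The dimension is $O(\sigma/\delta)$.

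*Line encoder, for any δ.* Choose, in order, the least powers of two satisfying
$$r\ge\max\{\min\{s,\delta^{-1/2}\},\,16\log s\},\qquad D\ge2+\frac{3\log s}{\log r},\qquad q\ge\max\{r,\sqrt{8D/\delta}\}.$$
Put $B=\lceil30s/r\rceil$. Since $s\ge4$, we have $32\le r\le16s$, $D\le r$ and $B\le s$. Also $Br=O(s)$ and $C\ge8/\delta$.

Lemma 10 gives $\varepsilon_1\le s(s^{-3}+s^{-16})\le1/s$. If $\delta\le s^{-2}$, then $r\ge s$ and $\varepsilon_0=0$. Otherwise $\varepsilon_0\le s^{-15}\le\delta/8$.

By Lemma 9, (4) can fail in only three ways:

- The labels coincide.
- One of the sets has no placement.
- A placement is improper, and $\ell(x)+\ell(y)$ takes one of the at most $s$ values listed in (3).

By independence, the total probability is at most
$$\frac1C+2\varepsilon_0+2\varepsilon_1\frac sC\le\frac3C+\frac\delta4\le\frac{5\delta}8.$$
Note that $\varepsilon_1$ need not be as small as δ, which is why $D$ stays bounded as $\delta\to0$.

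Since $\log r\ge\min\{\log s,\frac12\log\frac1\delta\}$, we have $D=O(\Lambda)$. Hence
$$d=O(\sigma q)=O\big(\sigma\log\sigma+\sigma\sqrt{\Lambda/\delta}\big). \tag{5}$$

*Choice of encoder.* The bound (5) is always $O(\Lambda\sigma/\sqrt\delta)$, because $\log\sigma\le\Lambda\log(1/\delta)$. If $1/\delta\ge\log\sigma$, it is also $O(\sigma\sqrt{(\log\sigma)/\delta})$, because $\Lambda\le2\log\sigma$. If $1/\delta<\log\sigma$, the pairing encoder gives $O(\sigma/\delta)$. The better of the two encoders therefore has the stated dimension.

*Alphabet.* Finally, recode each coordinate by an independent uniformly random function into $p=\lceil4d/\delta\rceil$ symbols. This changes the distance between the two sketches with probability at most $d/p\le\delta/4$. ∎

### 3.4 Complexity analysis

As in [1], we assume stored, fully random hash values. A sketch is computed by one bipartite matching, which finds the ownership or placement, followed by $O(d)$ field operations and hash look-ups. The distance is recovered by counting mismatches and subtracting κ.

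Small alphabets give a gradual loss of accuracy.

**Corollary 11.** For every $p\ge2$, there is a sketch with $O(\sigma)$ coordinates over $p$ symbols whose Hamming distance determines $HD(x,y)$ within $O(\sqrt{\sigma/p})$ with probability at least 0.9.

*Proof.* Take $\delta=1/20$ and recode into $p$ symbols. A distance $f$ before recoding becomes $f'\sim\mathrm{Bin}(f,1-1/p)$. Thus $f'/(1-1/p)$ has mean $f$ and variance at most $d/(p-1)$. Output $\max\{0,f'/(1-1/p)-\kappa\}$ and apply Chebyshev's inequality. ∎

## 4 Lower bounds

Suppose (1) holds with positive probability for some pair at distance 1 and for some pair at distance 2. Then $\lambda+\kappa$ and $2\lambda+\kappa$ are integers, so $\lambda\ge1$. We write $\mathbf e_i$ for the $i$-th unit vector.

### 4.1 Arbitrary offset

One-hot encodings of sketches lie on a sphere of radius $\sqrt d$. We show that (1) forces this sphere to be large.

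**Lemma 12.** Let $m\ge2$ and $0\le\delta\le1/2$. Take $m$ binary vectors of weight 1 and $m$ of weight σ, all with disjoint supports. If each pair satisfies (1) with probability at least $1-\delta$, then
$$\lambda(\sigma-1)\le2\delta d+2d\sqrt{2/m+4\delta}.$$

*Proof.* Let $\Phi(x)$ be the one-hot encoding of $\phi(x)$. On random vectors, use the inner product $\langle U,V\rangle=\mathbb E[U\cdot V]$. Then $\|\Phi(x)\|^2=d$.

Put $a(h)=d-\kappa-\lambda h$. For two of our vectors at distance $h$, the number of agreements lies in $[0,d]$ and equals $a(h)$ with probability at least $1-\delta$. So $a(h)\in[0,d]$, and $\langle\Phi(x),\Phi(y)\rangle$ is within $\delta d$ of $a(h)$.

Let $u$ and $v$ be the averages of Φ over the vectors of weight 1 and of weight σ, respectively. With an error of at most $\delta d$ in each case,
$$\|u\|^2\approx\tfrac dm+(1-\tfrac1m)a(2),\qquad\|v\|^2\approx\tfrac dm+(1-\tfrac1m)a(2\sigma),\qquad\langle u,v\rangle\approx a(\sigma+1).$$
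Since $a(2)+a(2\sigma)=2a(\sigma+1)\ge0$ and $m\ge2$, we get
$$\|u-v\|^2\le 2d/m+4\delta d,\qquad\|u\|^2-\|v\|^2\ge\lambda(\sigma-1)-2\delta d.$$
The lemma follows from $\|u\|^2-\|v\|^2=\langle u+v,u-v\rangle\le2\sqrt d\,\|u-v\|$. ∎

*Proof of Theorem 3(b).* Take $m=\lceil1/\delta\rceil$. The vectors exist because $m(\sigma+1)\le2\sigma^2/\delta\le n$. Lemma 12 gives $\sigma-1\le(\sqrt2+2\sqrt6)\sqrt\delta\,d\le7\sqrt\delta\,d$. ∎

### 4.2 Zero offset

Let $\Delta(x)$ be the set of coordinates where $\phi(x)$ and $\phi(0)$ differ. If the triangle inequality for Hamming distance is tight, then it is tight in every coordinate. This gives the following.

**Observation 13.** Let $\kappa=0$, and let $x,y$ be distinct non-zero binary vectors such that (1) holds for all three pairs from $\{0,x,y\}$.

- If the supports of $x$ and $y$ are disjoint, then $\Delta(x)\cap\Delta(y)=\emptyset$.
- If the support of $y$ lies inside that of $x$, then $\emptyset\ne\Delta(y)\subseteq\Delta(x)$.

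*Proof of the lower bounds in Theorem 4.* Take the zero vector and the vectors of Lemma 12 with $m=\lfloor(N-1)/2\rfloor$. Add one more vector if $N$ is even. Distances 1 and 2 occur, so $\lambda\ge1$. Lemma 12 with $\delta=0$ gives $d\ge(\sigma-1)\sqrt{m/8}$. If $\kappa=0$, the $m$ vectors of weight σ have disjoint sets $\Delta(x)$ of size $\lambda\sigma$, so $d\ge\sigma m$. ∎

Observation 13 also shows that any sketch with offset 0 contains a hash function on the attributes. The birthday paradox then applies to that function.

*Proof of Theorem 2.* Draw $i_1,\dots,i_\sigma,i'_1,\dots,i'_\sigma$ independently and uniformly from $\{1,\dots,n\}$. Let $x$ and $y$ be the indicator vectors of $\{i_t\}$ and $\{i'_t\}$. Let $\rho(i)$ be the least element of $\Delta(\mathbf e_i)$, or 1 if this set is empty.

The indices are distinct except with probability $2\sigma^2/n\le\delta$. Apply (1) to the five pairs
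$$(0,x),\quad(0,y),\quad(x,y),\quad(0,\mathbf e_{i_1}),\quad(\mathbf e_{i_1},x).$$
By Observation 13, except with probability $\varepsilon=6\delta<1/64$,
$$\Delta(x)\cap\Delta(y)=\emptyset\quad\text{and}\quad\rho(i_1)\in\Delta(x). \tag{6}$$
By averaging, fix a realisation of φ for which (6) fails with probability at most ε over the indices.

Define
$$\mu_j=\Pr[\rho(i_1)=j],\qquad\nu_j=\Pr[\rho(i_1)=j\text{ and }j\in\Delta(x)],\qquad J=\{j:\nu_j\ge\mu_j/2\}.$$
By (6), $\sum_j(\mu_j-\nu_j)\le\varepsilon$, so $\sum_{j\notin J}\mu_j\le2\varepsilon$. The Cauchy–Schwarz inequality gives
$$W:=\sigma^2\sum_{j\in J}\mu_j^2\ge\frac{\sigma^2(1-2\varepsilon)^2}{d}. \tag{7}$$

Let $Z'$ count the pairs $(t,t')$ with $\rho(i_t)=\rho(i'_{t'})\in J$. Let $Z\le Z'$ count those for which this common value also lies in $\Delta(x)\cap\Delta(y)$. By (6), $\Pr[Z>0]\le\varepsilon$. The two lists of indices are independent and each is exchangeable, so
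$$\mathbb EZ=\sigma^2\sum_{j\in J}\nu_j^2\ge W/4.$$

Expand $Z'^2$ according to whether two pairs share two, one or no indices. This gives
$$\mathbb EZ^2\le\mathbb EZ'^2\le W+2\sigma^3\sum_{j\in J}\mu_j^3+W^2\le W(1+\sqrt W)^2.$$
Therefore
$$\varepsilon\ge\Pr[Z>0]\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{W}{16(1+\sqrt W)^2}.$$
Since $4\sqrt\varepsilon<1/2$, this forces $\sqrt W\le8\sqrt\varepsilon$. With (7) and $\varepsilon\le0.015$, we obtain
$$d\ge\frac{0.97^2\sigma^2}{384\,\delta}\ge\frac{\sigma^2}{410\,\delta}.$$

For the upper bound, $p>c$ makes every non-zero difference $x_i-y_i$ invertible modulo $p$. So FSketch is exact when the at most $2\sigma$ differing attributes get distinct bins and non-zero multipliers. This fails with probability at most $2\sigma^2/d+2\sigma/p\le\delta$. ∎

## 5 Conclusion

Preserving Hamming distances exactly in a categorical sketch takes $\Theta(\sigma^2/\delta)$ coordinates, however collisions are handled. Preserving them up to a known additive constant takes about the square root of that number. The saving has a cost: unlike FSketch, our sketches are neither sparse nor linear, and changing one attribute can change most coordinates. We have not optimised the constants or run experiments.

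Two questions remain. The first is whether the extra factor in Theorem 3(a) is needed when δ tends to zero more slowly than every inverse power of σ. The second is whether the same lower bounds hold when all vectors have the same weight, since our proofs compare vectors of different weights.

## Appendix: Proofs from Section 3.2

*Proof of the probability bound in Lemma 8.* By Hall's theorem, $S$ is good if any $k$ of its tokens together have at least $3k$ distinct cells, for every $k$.

Reveal the $4k$ cells of $k$ given tokens one at a time. A violation needs at least $k+1$ of them to repeat an earlier cell. Each does so with conditional probability at most $k/M$. Hence the failure probability is at most
$$\sum_{k\ge1}\binom sk2^{4k}\Big(\frac kM\Big)^{k+1}\le\frac1M\sum_{k\ge1}k\Big(\frac{16es}M\Big)^k\le\frac2M,$$
because $16e/90<1/2$. ∎

*Proof of Lemma 10.* A placement exists unless some bucket receives $r+1$ tokens. This is impossible if $r\ge s$. In general, it has probability at most
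$$B\binom s{r+1}B^{-(r+1)}\le B(e/30)^{r+1}\le B2^{-r}.$$

Suppose there is no proper placement. A minimal violation of Hall's condition consists of $k$ tokens in one bucket whose candidates all lie in a set of $k-1$ slots, where $2\le k\le r+1$.

Fix a set of $k-1$ slots, with $n_i$ of them in group $i$. It contains all the candidates of a given token with probability
$$\prod_{i=1}^D\frac{n_iD}r\le\Big(\frac{k-1}r\Big)^D,$$
by the AM–GM inequality. Since $s/B\le r/30$, we also have
$$\binom skB^{-k}\le\Big(\frac{er}{30(k-1)}\Big)^k,\qquad\binom r{k-1}\le\Big(\frac{er}{k-1}\Big)^k.$$
Put $z_k=((k-1)/r)^k\le1$. As $e^2/30<1/4$, the union bound gives
$$\varepsilon_1\le B\sum_{k=2}^{r+1}4^{-k}z_k^{D-2}.$$
We split the sum into three ranges.

- If $k-1\le\sqrt r$, then $z_k\le r^{-k/2}\le1/r$.
- If $\sqrt r<k-1\le r/2$, then $z_k\le2^{-\sqrt r-1}\le1/r$.
- The terms with $k-1>r/2$ sum to at most $2^{-r}$.

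Hence $\varepsilon_1\le B(r^{2-D}+2^{-r})$. ∎
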